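# A passive Lanczos termination with local spectral error bounds for symmetric matrices with dense spectra

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the approximation of $B^T(A+sI)^{-1}B$ and $B^Tf(A)B$ from $m$ block Lanczos steps in exact arithmetic, where $0\le A\le dI$ and $d$ is known. Druskin and Zimmerling ended the recursion with a Kreĭn-Nudelman damper. For a single input, they bounded the error by a Chebyshev error times the $L^1$ error of the approximate spectral density. We show that for Jacobi-type densities this second factor does not tend to zero, however the damper is tuned.

We replace the damper by a termination found by convex optimization. It is passive, matches $2m$ moments, and lies between the Gauß and Gauß-Radau rules for $s>0$. For every block size, the second factor becomes seven times a best-approximation error $\Delta_m$ of the spectral measure. For discrete spectra, $\Delta_m$ is measured at a finite resolution $L$, at the price of an additive Chebyshev error of degree $L$.

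Smoothness is needed only on a prescribed subinterval. Suppose that $\Delta_m\le\varepsilon$ there, with $\log(1/\varepsilon)=o(\sqrt m)$. Apart from the resolution term, the worst-case Gauß bound at $s>0$ then improves by the factor $\varepsilon^{h(s)}$, where $h$ is the harmonic measure of the subinterval. Up to a constant, no method using the same data does better on this class. For 3D diffusion and Maxwell operators on the infinite grid, with finitely supported inhomogeneities and sources (loop sources for Maxwell), the number of products with $A$ grows only logarithmically in $1/|s|$ for $\Re s\ge0$.

## 1 Introduction

### 1.1 Problem statement

Let $A$ be a real symmetric $n\times n$ matrix with $0\le A\le dI$, and let $B$ have $p$ orthonormal columns. We allow $n=\infty$, so that operators on unbounded grids are included. Our targets are the multi-input multi-output (MIMO) transfer function and the matrix form
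$$
\mathcal F(s)=B^T(A+sI)^{-1}B=\int\frac{d\mu(x)}{x+s},\qquad B^Tf(A)B=\int f\,d\mu, \tag{1}
$$
where $\mu$ is the $p\times p$ spectral measure of $(A,B)$. After $m$ block Lanczos steps one knows the moments of $\mu$ of degree below $2m$. The block Gauß rule built from them converges slowly when the spectrum is dense and $s$ is small.

Averaging the Gauß and Gauß-Radau rules gains a constant factor [3]. Druskin and Zimmerling [1] instead attached a Kreĭn-Nudelman damper to the Stieltjes string defined by the recursion. The result is a Stieltjes function lying between the two rules [1, Proposition 1]. For $p=1$ they state the spectral bound [1, Proposition 2]
$$
\text{error}\ \le\ \min_{\deg q<2m}\max_{[0,d]}|f-q|\cdot\int_0^d|\rho-\widehat\rho_m|\,dx, \tag{2}
$$
where $\rho$ and $\widehat\rho_m$ are the exact and approximate densities. They argue heuristically that the last factor decays exponentially under analyticity assumptions, but prove no decay. For a finite matrix this factor is at least one, because $\mu$ is discrete. The sequel [2] develops the method for $p>1$ and reports that the poles of the approximant approach the branch cut as $m$ grows.

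We first show that tuning the damper cannot in general make the last factor in (2) tend to zero. We then optimize over all passive terminations. For every $A$, every $p$ and every continuous real $f$, this gives
$$
\text{error}\ \le\ 7\,\Delta_m\min_{\deg q<2m}\max_{[0,d]}|f-q|\ +\ 9\min_{\deg q<L}\max_{[0,d]}|f-q|.
$$
Here $\Delta_m$ is the $L^1$ distance from $\mu$ to the densities that are polynomials of degree below $m$ times the Chebyshev weight. It is measured at a chosen resolution $L\ge 2m$, so it can be small for a dense discrete spectrum. Our main results localize this bound to a subinterval, with no assumption on the rest of the spectrum, and give corresponding lower bounds.

Several earlier approaches are close to ours. The square-root terminator [4,5] continues the Lanczos coefficients by their limits; see [7] for recent error estimates for related terminators. Exponential convergence of these coefficients requires continuation of $\mathcal F$ across the whole spectral interval [6], and Remark 1 shows that smoothness on a subinterval is not enough.

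When a Riemann surface of $\mathcal F$ is known, conformal re-expansion has the optimal exponential rate [8]. We do not improve that exponent. Hermite-Padé approximants also outperform Padé approximants on certain model classes [9]. These results rest on analytic continuation and do not provide passivity. Our bounds need no continuation.

Filtered expansions recover a density wherever it is smooth [10], but high-order filters lose positivity and alter the higher moments. We use such a filter inside a proof. The idea of selecting the data-consistent element closest to an approximation space comes from optimal recovery [11,12]. Harmonic measure enters as in Nevanlinna's two-constants theorem.

Section 2 describes passive terminations, and Section 3 determines what the damper can achieve. Section 4 contains the new termination and its upper and lower bounds. Section 5 applies them to infinite-grid versions of the examples in [1] and to their truncations.

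### 1.2 Notation

Inequalities between symmetric matrices are in the Löwner order, and $\|\cdot\|$ is the spectral norm. The $k$-th block column of the identity is $E_k$, and $C_k$ is the Chebyshev polynomial of the first kind. We put
$$
\mathsf E_k(f)=\min_{\deg q<k}\max_{[0,d]}|f-q|,\qquad \mathsf E_\infty(f)=0 .
$$
A supremum over the empty set is zero.

Matrix measures are real symmetric. For a signed one we define
$$
\|\eta\|_*=\min\big\{\|(\eta_++\eta_-)([0,d])\|:\ \eta=\eta_+-\eta_-,\ \eta_\pm\ge0\big\}.
$$
This norm bounds the total variation of $u^T\eta u$ for every real unit vector $u$. For $p=1$ it equals the total variation.

Through $x=d\sin^2(\theta/2)$ we identify sets, functions and measures on $[0,d]$ with even ones on the unit circle. The Chebyshev measure $d\mu_0=dx/(\pi\sqrt{x(d-x)})$ becomes $d\theta/2\pi$. For $s\notin[-d,0]$, define $z=z(s)$ by $s=d(1-z)^2/(4z)$ and $|z|<1$. Then
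$$
\frac1{x+s}=\frac1{\sqrt{s(s+d)}}\Big(1+2\sum_{j\ge1}z^j\cos j\theta\Big),\qquad \sqrt{s(s+d)}=\frac{d(1-z^2)}{4z}. \tag{3}
$$

We write $K(s)=|s(s+d)|^{-1/2}(1-|z|)^{-1}$. For $s>0$ this equals $1/(s(1+z))$. For $\Re s\ge0$ it is at most $3/|s|$. Indeed, $y=(1-z)/(1+z)$ satisfies $y^2=s/(s+d)$, so $|1+z|=2/|1+y|\ge1$ and $|y|\le\sqrt2\,\Re y\le\sqrt2(1-|z|^2)$, while $K=|y|/(|s|(1-|z|))$.

## 2 Block Gaußian quadratures and passive terminations

Assume that $m$ Lanczos steps run without deflation and that the block tridiagonal matrix $T_m$ is positive definite. The latter is automatic if $B$ is orthogonal to $\ker A$. A termination $\Sigma(s)\in\mathbb C^{p\times p}$ defines the approximant
$$
\mathcal F_m^\Sigma(s)=E_1^T\big(T_m+sI-E_m\Sigma(s)E_m^T\big)^{-1}E_1. \tag{4}
$$

Put $R_m=E_m^TT_m^{-1}E_m$. The choice $\Sigma=0$ gives the Gauß rule $\mathcal F_m$, and $\Sigma=R_m^{-1}$ gives the Gauß-Radau rule $\widetilde{\mathcal F}_m$. In the string parameters of [1] one has $R_m=\widehat\kappa_m\gamma_m\widehat\kappa_m^T$. The damper with impedance $\varphi+\sqrt s\,\phi$ is therefore
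$$
\Sigma(s)=(R_m+a+\sqrt s\,b)^{-1},\qquad a=\widehat\kappa_m\gamma_m\varphi\gamma_m\widehat\kappa_m^T\ge0,\quad b=\widehat\kappa_m\gamma_m\phi\gamma_m\widehat\kappa_m^T>0. \tag{5}
$$

Let $\mathfrak M_m$ be the set of nonnegative matrix measures on $[0,d]$ whose moments of degree below $2m$ equal those of $\mu$. It is convex and weakly compact, and it is determined by $T_m$ and $d$. The following standard observation shows that each of its elements is a termination with the Stieltjes property and the two-sided bound. We call these terminations *passive*.

**Proposition 1.** *For every $\nu\in\mathfrak M_m$ there is a Stieltjes function $\Sigma$ such that $\int(x+s)^{-1}d\nu=\mathcal F_m^\Sigma(s)$. Moreover,*
$$
\mathcal F_m(s)\le\mathcal F_m^\Sigma(s)\le\widetilde{\mathcal F}_m(s)\qquad(s>0).
$$

*Proof.* Apply block Lanczos to multiplication by $x$ in $L^2(\nu)$, starting from the constant vectors. The first $m$ steps involve only moments of degree below $2m$. Hence the operator has the form
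$$
\begin{pmatrix}T_m&E_mX^T\\ XE_m^T&A'\end{pmatrix}\ge0 .
$$
Taking a Schur complement gives (4) with $\Sigma=X^T(A'+sI)^{-1}X$.

For $s>0$, adding $sI$ to $A'$ preserves nonnegativity, so $T_m-E_m\Sigma E_m^T\ge0$. Testing this on the columns of $T_m^{-1}E_m$ gives $0\le\Sigma\le R_m^{-1}$. Also $T_m-E_mR_m^{-1}E_m^T\ge0$. The two-sided bound follows because inversion reverses order. $\square$

By (3), every passive termination, including the Gauß rule, satisfies
$$
\|\mathcal F(s)-\mathcal F_m^\Sigma(s)\|\le4K(s)|z|^{2m}. \tag{6}
$$
For small $s>0$ we have $\log(1/z)\sim2\sqrt{s/d}$. Thus (6) is the familiar square-root dependence on the condition number.

## 3 Limits of the Kreĭn-Nudelman extension

Let $p=1$, and let the parameters $a_m\ge0$ and $b_m>0$ in (5) be arbitrary. They may even depend on the exact solution. Denote the approximant by $\mathcal F_m^{KN}$ and its density by $\widehat\rho_m$, and put
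$$
y_m(s)=\tfrac d4\,(R_m+a_m+b_m\sqrt s).
$$

**Proposition 2.** *Let $d\mu=\rho\,dx$ with $\rho>0$ almost everywhere on $[0,d]$.*

1. *For fixed $s>0$ we have $(\mathcal F-\mathcal F_m)^{1/(2m)}\to z$ and, uniformly in the parameters,*
$$
\frac{\mathcal F-\mathcal F_m^{KN}}{\mathcal F-\mathcal F_m}=\frac{y_m-1/z}{y_m-z}+o(1). \tag{7}
$$
2. *For any two distinct positive shifts, the larger of the two moduli of (7) has a positive lower limit.*
3. *Suppose that $\rho$ is of Jacobi type, that is, $x^\alpha(d-x)^\beta$ times a positive Lipschitz function on $[0,d]$, with $\alpha,\beta>-1$. Then $\liminf_m\int_J|\rho-\widehat\rho_m|\,dx>0$ for every nondegenerate interval $J\subset[0,d]$.*

The proof is in Appendix A. On a range of shifts, the damper thus gains at most a constant factor over the Gauß rule. The last factor in (2) does not tend to zero even for the Chebyshev density.

## 4 Spectral optimization over all passive terminations

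### 4.1 Choice of the termination

Fix a nonempty, relatively open interval $J\subset[0,d]$, called the *window*. Fix also a *resolution* $L$, which is an even integer $L\ge2m$ or $\infty$. Write $\nu\simeq\nu'$ if the two measures have the same moments of degree below $L$. Define the *defect*
$$
\Delta_m(\nu)=\min\Big\{\|\eta\|_*:\ \nu\simeq P\mu_0+\eta+\zeta,\ \ \deg P<m,\ \ \operatorname{supp}\zeta\subset[0,d]\setminus J,\ \ \|\zeta\|_*\le1\Big\}, \tag{8}
$$
where $P$ is a real symmetric matrix polynomial.

The term $\zeta$ absorbs the spectrum outside the window, and $\simeq$ ignores structure finer than the resolution. We abbreviate $\Delta_m=\Delta_m(\mu)$. The choice $\eta=\mu$ shows that $\Delta_m\le1$. For $p=1$, $J=[0,d]$, $L=\infty$ and $d\mu=\rho\,dx$,
$$
\Delta_m=\min_{\deg P<m}\int_0^d\Big|\rho(x)-\frac{P(x)}{\pi\sqrt{x(d-x)}}\Big|\,dx .
$$

Our termination is
$$
\widehat\mu_m\in\operatorname*{argmin}_{\nu\in\mathfrak M_m}\Delta_m(\nu),\qquad \widehat{\mathcal F}_m(s)=\int\frac{d\widehat\mu_m(x)}{x+s}. \tag{9}
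$$
The minima in (8) and (9) are attained by weak compactness, since $P$ is a linear function of the first $m$ moments of $\nu-\eta-\zeta$. The construction uses only $T_m$, $d$, $J$ and $L$. It needs neither $f$, nor $s$, nor the smoothness of $\mu$. Proposition 1 applies to it.

For finite $L$, problem (9) is a semidefinite program whose size does not depend on $n$. Its unknowns are the coefficients of $P$ and the moments below degree $L$ of $\nu$, of $\eta_\pm$, and of $\zeta_\pm$ on each component of $[0,d]\setminus J$. Symmetric matrices $S_0,\dots,S_{L-1}$ are the moments of a nonnegative measure on $[x_1,x_2]$ exactly when
$$
H\ge0,\qquad x_1H\le H'\le x_2H,\qquad H=(S_{i+j}),\quad H'=(S_{i+j+1}),\quad 0\le i,j<L/2;
$$
compare [13].

Necessity is clear. For sufficiency, give the vector polynomials of degree below $L/2$ the inner product $H$, and factor out its null space. Then $H'$ defines a symmetric operator with spectrum in $[x_1,x_2]$. It acts as multiplication by $x$ on degrees below $L/2-1$, so its spectral measure has the required moments. In particular, $\widehat\mu_m$ can be realized by extending $T_m$ to a symmetric matrix of order at most $Lp/2$, with no further products with $A$.

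### 4.2 Spectral bound

**Lemma 1.** *There is a measure $\xi=P\mu_0+\eta+\zeta$ such that $\mu-\widehat\mu_m\simeq\xi$ and*
$$
\deg P<m,\qquad\|\eta\|_*\le2\Delta_m,\qquad\|\zeta\|_*\le2,\qquad\operatorname{supp}\zeta\cap J=\emptyset .
$$
*Its Fourier coefficients $c_j=\int e^{-\mathrm ij\theta}d\xi$ vanish for $|j|<2m$.*

*Proof.* Since $\mu\in\mathfrak M_m$, we have $\Delta_m(\widehat\mu_m)\le\Delta_m$. Subtract optimal decompositions (8) of the two measures. The last claim follows from moment matching and $L\ge2m$. $\square$

For $0<\tau<\pi$, let $J_\tau$ be the set of points of $J$ at angular distance at least $\tau$ from $[0,d]\setminus J$.

**Theorem 1.** *For any $A$, $B$, $J$ and $L$ as above, any continuous real $f$, any polynomial $q$ of degree below $2m$, and $0<\tau<\pi$,*
$$
\Big\|B^Tf(A)B-\int f\,d\widehat\mu_m\Big\|\le\big(7\Delta_m+10e^{-\tau\lfloor m/4\rfloor}\big)\sup_{J_\tau}|f-q|+14\sup_{[0,d]\setminus J_\tau}|f-q|+16\,\mathsf E_L(f). \tag{10}
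$$
*If $J=[0,d]$, then*
$$
\Big\|B^Tf(A)B-\int f\,d\widehat\mu_m\Big\|\le7\Delta_m\,\mathsf E_{2m}(f)+9\,\mathsf E_L(f). \tag{11}
$$
*If $L=\infty$, then for every real unit vector $u$,*
$$
\big|u^T(\mu-\widehat\mu_m)u\big|(J_\tau)\le7\Delta_m+10e^{-\tau\lfloor m/4\rfloor}, \tag{12}
$$
*and the last term can be omitted when $J=[0,d]$.*

*Proof.* We first construct a localized kernel. Put $k=\lfloor m/4\rfloor$, $n_1=m-1+k$ and $n_2=2m-k$. The de la Vallée Poussin kernel
$$
V_0(\theta)=\frac{\sin\big((n_2+n_1)\theta/2\big)\,\sin\big((n_2-n_1)\theta/2\big)}{(n_2-n_1)\sin^2(\theta/2)}
$$
has Fourier coefficients equal to $1$ for $|j|\le n_1$ and to $0$ for $|j|\ge n_2$. By the Cauchy-Schwarz inequality,
$$
\int|V_0|\,d\mu_0\le\sqrt{\frac{n_2+n_1}{n_2-n_1}}\le\sqrt6<\frac52 .
$$
The Dolph-Chebyshev window
$$
U(\theta)=\frac{C_{2k}\big(\cos(\theta/2)/\cos(\tau/2)\big)}{C_{2k}\big(1/\cos(\tau/2)\big)}
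$$
is a cosine polynomial of degree $k$ with $U(0)=1$ and $|U|\le1$. Since $\operatorname{arcosh}(1/\cos t)\ge t$, it satisfies $|U|\le2e^{-k\tau}$ for $\tau\le|\theta|\le\pi$. Hence $V=V_0U$ has Fourier coefficients $1$ for $|j|<m$ and $0$ for $|j|\ge2m$, and
$$
\int|V|\,d\mu_0\le\frac52,\qquad\int_{|\theta|\ge\tau}|V|\,d\mu_0\le5e^{-k\tau}. \tag{13}
$$

The error matrix is real symmetric, so it suffices to bound its quadratic form at a real unit vector $u$. We therefore replace every measure $\nu$ in Lemma 1 by the scalar measure $u^T\nu u$.

The Fourier coefficients give $V*\xi=0$ and $V*(P\mu_0)=P$. Consequently
$$
\xi=\eta+\zeta-\big(V*(\eta+\zeta)\big)\mu_0 .
$$
The support of $\zeta$ is at distance at least $\tau$ from $J_\tau$, so (13) yields
$$
|\xi|(J_\tau)\le\tfrac72\cdot2\Delta_m+2\cdot5e^{-k\tau},\qquad|\xi|([0,d])\le\tfrac72(2\Delta_m+2)\le14 .
$$
If $J=[0,d]$, then $\zeta=0$ and $|\xi|([0,d])\le7\Delta_m\le7$.

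For any polynomial $r$ of degree below $L$,
$$
\int f\,d(\mu-\widehat\mu_m)=\int(f-q)\,d\xi+\int(f-r)\,d(\mu-\widehat\mu_m-\xi).
$$
The variation of $\mu-\widehat\mu_m$ is at most $2$, which proves (10) and (11). For $L=\infty$ we have $\xi=\mu-\widehat\mu_m$, which proves (12). $\square$

### 4.3 Bounds for the transfer function

Let $h(s)$ be the harmonic measure of the window, that is, the Poisson integral of $\mathbf 1_J$ at $z(s)$. For $J=[0,\delta)$ and $s>0$,
$$
h(s)=\frac2\pi\arctan\sqrt{\frac{\delta(s+d)}{s(d-\delta)}},
$$
which tends to $1$ as $s\to0$.

On the circle, the complement of $J$ consists of at most two closed arcs. Let $g(s)$ be the distance from $z(s)$ to their endpoints, with $g=\infty$ if there are none. For $L=\infty$, the terms $|z|^L$ below are zero.

**Theorem 2.** *Let $A$, $B$, $J$ and $L$ be as above, and let $s\notin[-d,0]$.*

1. *If $1\le\lambda\le m/11$ and $\Delta_m\le e^{-\lambda}$, then*
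$$
\|\mathcal F(s)-\widehat{\mathcal F}_m(s)\|\le K(s)\Big[18\,|z|^{2m}\exp\Big(-\lambda h(s)+\frac{352\lambda^2}{m\,g(s)}\Big)+12|z|^L\Big]. \tag{14}
$$
2. *If $J=[0,\delta)$ with $\delta<d$, and $\Re s\ge0$, then*
$$
\|\mathcal F(s)-\widehat{\mathcal F}_m(s)\|\le K(s)\Big[\big(4\Delta_m+8e^{-m\sqrt{\delta/d}}\big)|z|^{3m/2}+12|z|^L\Big]. \tag{15}
$$

The first part needs a polynomial that imitates an outer function. It is constructed in Appendix B.

**Lemma 2.** *For $1\le\lambda\le m/11$ there is a real polynomial $D$ of degree at most $m$ with the following properties. On the unit circle $|D|\le1+e^{-1}$, and on the part of the circle outside $J$ we have $|D|\le(1+e^{-1})e^{-\lambda}$. For all $s\notin[-d,0]$,*
$$
|D(z(s))|\ge(1-e^{-1})\exp\Big(-\lambda\big(1-h(s)\big)-\frac{352\lambda^2}{m\,g(s)}\Big).
$$

*Proof of Theorem 2.* Take $\xi$ from Lemma 1 and put $\mathcal H(z)=2\sum_{j\ge2m}c_jz^j$. The Fourier coefficients of $\mu-\widehat\mu_m$ and of $\xi$ agree for $0\le j<L$. For $j\ge L$ their norms are at most $2$ and $4$, respectively. By (3),
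$$
\Big\|\sqrt{s(s+d)}\,\big(\mathcal F-\widehat{\mathcal F}_m\big)(s)-\mathcal H(z)\Big\|\le\frac{12|z|^L}{1-|z|}.
$$

Let $D$ be any real polynomial of degree at most $m$. Let $M$ bound $|D|$ on the circle, and let $M'$ bound it on the part outside $J$. The Taylor coefficients of $D\mathcal H$ vanish below index $2m$. For $j\ge2m$, the $j$-th coefficient is the real symmetric matrix
$$
2\int D(e^{\mathrm i\theta})e^{-\mathrm ij\theta}\,d\xi=2\int D(e^{\mathrm i\theta})e^{-\mathrm ij\theta}\,d(\eta+\zeta).
$$
The term $P\mu_0$ drops out because all frequencies of the integrand have modulus at least $m$. The norm of this coefficient is at most $4(\Delta_mM+M')$. Summing the series and dividing by $D(z)$ gives
$$
\|\mathcal F(s)-\widehat{\mathcal F}_m(s)\|\le K(s)\Big[\frac{4(\Delta_mM+M')}{|D(z)|}\,|z|^{2m}+12|z|^L\Big]. \tag{16}
$$
Lemma 2 now gives (14), since $8(e+1)/(e-1)<18$.

For (15), put $t_0=\sqrt{d/(d-\delta)}$ and
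$$
D(z)=z^{m/2}\,\frac{C_m(t)}{C_m(t_0)},\qquad t=t_0\,\frac{z^{1/2}+z^{-1/2}}2 .
$$
By the parity of $C_m$, this is a real polynomial of degree $m$ in $z$. On the circle $t^2=(d-x)/(d-\delta)$. We may therefore take $M=1$ and $M'=1/C_m(t_0)\le2e^{-m\sqrt{\delta/d}}$.

At $z(s)$ we have $t^2=(d+s)/(d-\delta)$, so $\Re t^2\ge t_0^2$. The zeros of $C_m$ lie symmetrically in $(-1,1)$, and factoring over them gives $|C_m(t)|\ge C_m(t_0)$. Thus $|D(z)|\ge|z|^{m/2}$, and (16) gives (15). $\square$

### 4.4 Lower bounds

The next result applies to every approximation computed from $T_m$, whether passive or not. Methods that also use the next off-diagonal Lanczos block are covered by replacing $2m$ with $2m+1$ in the bounds and in their proof.

**Theorem 3.** *Fix $m$, $p$, $d$, $J$, $L$ and $0<\varepsilon\le1$. Consider the pairs $(A,B)$ with $\Delta_m\le\varepsilon$, where $A$ ranges over finite positive definite matrices if $L<\infty$ and over operators if $L=\infty$. Any approximation that depends on the pair only through $T_m$ has worst-case error at least*
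$$
\frac12\min_{\deg q<2m}\max\Big\{\varepsilon\sup_{[0,d]}|f-q|,\ \sup_{[0,d]\setminus J}|f-q|\Big\} \tag{17}
$$
*for $B^Tf(A)B$ with $f$ continuous and real. For $\mathcal F(s)$ with $s>0$, its worst-case error is at least*
$$
\frac{\varepsilon^{h(s)}z^{2m}}{8s}. \tag{18}
$$

*Proof.* It suffices to treat $p=1$ and multiply the measures by $I_p$. Suppose that a signed measure $\xi$ annihilates the polynomials of degree below $2m$ and satisfies
$$
|\xi|([0,d])\le1,\qquad|\xi|(J)\le\varepsilon. \tag{19}
$$
Its positive and negative parts $\xi_\pm$ have a common mass $t\le1/2$. The probability measures $\mu_\pm=(1-t)\mu_0+\xi_\pm$ produce the same $T_m$. Splitting $\xi_\pm$ into its parts on and off $J$ shows that $\Delta_m(\mu_\pm)\le\varepsilon$. On one of the two measures, the error is at least $\frac12|\int f\,d\xi|$.

If $L<\infty$, replace $\mu_\pm$ by their Gauß rules with $n\ge L/2$ nodes. These are spectral measures of positive definite matrices with the same $T_m$ and the same defects. Their integrals of $f$ converge to those of $\mu_\pm$ as $n\to\infty$. It remains to choose $\xi$.

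For (17), give $C[0,d]$ the norm that appears there. By the Hahn-Banach theorem, the distance from $f$ to the polynomials of degree below $2m$ equals $\int f\,d\xi$ for an annihilating measure $\xi=\eta+\zeta$. Here $\zeta$ is supported off $J$ and $\|\eta\|_*/\varepsilon+\|\zeta\|_*\le1$, which implies (19).

For (18), let $O$ be the outer function in the unit disk with $O(0)>0$ and with boundary modulus $\varepsilon$ on $J$ and $1$ elsewhere. It has real coefficients, and $O(z)=\varepsilon^{h(s)}$. Put
$$
H(y)=y^{2m}\,O(y)\,\frac{1-z^2}{(1-zy)^2},\qquad d\xi=\Re H(e^{\mathrm i\theta})\,d\mu_0 .
$$
On the circle, the modulus of the last factor of $H$ is a Poisson kernel, so (19) holds. The factor $y^{2m}$ gives the annihilation property. By (3),
$$
\int\frac{d\xi}{x+s}=\frac{H(z)}{\sqrt{s(s+d)}}=\frac{\varepsilon^{h(s)}z^{2m}}{s(1+z)^2}\ge\frac{\varepsilon^{h(s)}z^{2m}}{4s}.\qquad\square
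$$

Take $L=\infty$. For the full window, (11) and (17) show that the single termination (9) is optimal within a factor $14$, simultaneously for all continuous $f$ and all $\varepsilon$. For a general window, fixed $s>0$ and $1\le\log(1/\varepsilon)=o(\sqrt m)$, the bounds (14) and (18) differ by a factor of at most $144+o(1)$. In this regime the best possible worst-case error has the exact order
$$
s^{-1}\,z(s)^{2m}\,\varepsilon^{h(s)} .
$$

The dependence of the termination on the window cannot be removed from (12). To see this, take $J_1=[0,3d/4)$ and $J_2=(d/4,d]$, with outer functions $O_1,O_2$ as in the proof. Both satisfy $O_i(0)=\varepsilon^{2/3}$. The measures
$$
\big(1+\Re[e^{\mathrm i(2m-1)\theta}O_i]\big)\mu_0,\qquad i=1,2,
$$
have the same $T_m$, and each has defect at most $\varepsilon$ in its own window. For $\tau=\pi/6$ the two shrunken windows cover $[0,d]$. A measure $\nu\in\mathfrak M_m$ satisfying (12) for both would obey
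$$
\tfrac12\varepsilon^{2/3}=\int\cos\big((2m-1)\theta\big)\,d\nu\le\|\nu-\mu_0\|_*\le16\varepsilon+20e^{-\tau\lfloor m/4\rfloor}.
$$
This fails for small $\varepsilon$ and large $m$.

### 4.5 Rates for locally smooth densities

**Proposition 3.** *Let $L=\infty$, and fix $s\notin[-d,0]$.*

1. *If $\mu$ is absolutely continuous on $J$, then $\Delta_m\to0$ and $\|\mathcal F(s)-\widehat{\mathcal F}_m(s)\|=o(|z|^{2m})$.*
2. *Suppose that $\mu=w\mu_0$ near $\overline J$, where $w$, as an even function of $\theta$, is of class $C^r$ with $r\ge1$. Then $\Delta_m=O(m^{-r})$, and the error is $O(m^{-rh(s)}|z|^{2m})$.*
3. *If this $w$ is analytic in $\theta$ near $\overline J$, then $\Delta_m=O(e^{-cm})$, and the error is $O(e^{-c'm}|z|^{2m})$, with $c>0$ and $c'=c'(s)>0$.*

*The estimates for $\Delta_m$ hold with the same constants for finite $L$ and for any measure $\mu'\simeq\mu$.*

*Proof.* Let $0\le\chi\le1$ be even, equal to $1$ on $J$, and zero outside the set where $\mu=w\mu_0$. Taking $\zeta=(1-\chi)\mu$ in (8) gives
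$$
\Delta_m\le\inf_{\deg P<m}\int\|\chi w-P\|\,d\mu_0 .
$$
In the first case take $\chi=\mathbf 1_J$ and use the density of polynomials in $L^1$. In the second take a smooth $\chi$ and use Jackson's theorem.

In the third case we use Ehrenpreis cutoffs. Convolve the indicator of a slightly larger set with $k$ normalized box functions of width $\gamma/k$, where $\gamma>0$ is small and fixed. Then $|\chi^{(j)}|\le(2k/\gamma)^j$ for $j\le k$. Cauchy's estimates and the Leibniz rule give $\|(\chi w)^{(k)}\|\le C(C'k)^k$. The $j$-th Fourier coefficient of $\chi w$ therefore has norm at most $C(C'k/|j|)^k$. With $k=\lfloor m/(eC')\rfloor$, the sum over $|j|\ge m$ is $O(me^{-k})$.

The error estimates follow from (14), because $h(s)>0$. In the three cases, take $\lambda$ to be an arbitrarily large constant, $r\log m-O(1)$, and a small multiple of $m$, respectively. Finally, the defect depends only on the moments of degree below $L$ and does not increase when $L$ decreases. $\square$

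For $J=[0,d]$ and $L=\infty$, the third case and (12) give exponential decay of the $L^1$ density error. This is the behaviour sought in [1].

## 5 Examples

We consider the operators of [1] on an infinite uniform grid. Let
$$
A=\sigma^{-1/2}\mathcal L\,\sigma^{-1/2},
$$
where $\sigma$ is positive, diagonal, and equal to $1$ outside a finite set. The operator $\mathcal L$ is either the negative nearest-neighbour Laplacian on $\mathbb Z^2$ or $\mathbb Z^3$, or the Yee operator $\operatorname{curl}^T\operatorname{curl}$ on the edges of $\mathbb Z^3$. The columns of $B$ are finitely supported. In the Maxwell case we assume loop sources, meaning $\sigma^{1/2}B=\operatorname{curl}^TY$ with $Y$ finitely supported.

**Lemma 3.** *In three dimensions, the analyticity hypothesis of Proposition 3 holds for $J=[0,\delta)$ with any sufficiently small $\delta>0$. In two dimensions, it holds whenever $\overline J\subset(0,1)$ avoids a certain discrete subset of $(0,1)$.*

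The proof is in Appendix C.

### 5.1 2D diffusion

Take such an interior window and $L=\infty$. At every fixed $s\notin[-d,0]$, Proposition 3 gives an exponential rate strictly better than that in (6). No information about the threshold or the other singularities of the density is needed. The gain proved here is not uniform as $s\to0$.

### 5.2 3D scalar and electromagnetic diffusion

Here the window contains the origin, and the exponent is uniform.

**Corollary 1.** *In the three-dimensional cases, fix $J=[0,\delta)$ as in Lemma 3. There are $C,c>0$, independent of $m$, $L$, $s$ and $t$, such that*
$$
\|\mathcal F(s)-\widehat{\mathcal F}_m(s)\|\le\frac C{|s|}\big(e^{-cm}+|z|^L\big)\qquad(\Re s\ge0,\ s\ne0),
$$
$$
\Big\|B^Te^{-tA}B-\int e^{-tx}d\widehat\mu_m\Big\|\le Ce^{-cm}+16\,\mathsf E_L(e^{-tx})\qquad(t\ge0).
$$
*For finite $L$, the same bounds hold with the same constants for every finite truncation $0\le A_n\le dI$ such that $A_n^jB=A^jB$ for $j\le L/2$.*

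*Proof.* We have $\Delta_m=O(e^{-cm})$ by Lemma 3 and Proposition 3. This also holds for $A_n$, which has the same moments of degree below $L$. The first bound follows from (15).

For the second, use (10) with a fixed $\tau$ such that $J_\tau=[0,\delta']$ and $\delta'>0$. If $t\ge m/d$, take $q=0$. Then $e^{-tx}\le1$ on $J_\tau$ and $e^{-tx}\le e^{-m\delta'/d}$ off it. If $t\le m/d$, take the Taylor polynomial at $d/2$, whose error is at most $(m/2)^{2m}/(2m)!\le(e/4)^{2m}$. $\square$

The condition on $A_n$ holds when the grid is left unchanged within $L/2$ stencil steps of the sources. Once $L$ is large enough for the resolution term to be negligible, accuracy $\epsilon$ requires
$$
m=O\Big(\log\frac1{\epsilon|s|}\Big)
$$
block products with $A$. For small $s>0$, the bound (6) requires a number of order $\sqrt{d/s}\,\log(1/(\epsilon s))$.

## 6 Conclusion

For a single input with an almost everywhere positive density, the Kreĭn-Nudelman damper changes only the constant in the Gauß error on a range of positive shifts. Optimizing over all passive terminations keeps the Stieltjes property, the matched moments and the two-sided bound. It also replaces the uncontrolled factor in (2) by a best-approximation error. The resulting bounds cover every block size, apply to discrete spectra, and need smoothness only in a window.

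The analysis assumes exact arithmetic, and we have not tested the method numerically. The saving is in products with $A$. The semidefinite program is independent of $n$ but grows with $L$, and a fast solver for it remains to be designed. When $\Delta_m$ is exponentially small, we do not claim that the exponent in (14) is optimal.

## Appendix A. Asymptotics of the Kreĭn-Nudelman quadrature

*Proof of Proposition 2.* Put
$$
u_m=E_1^T(T_m+sI)^{-1}E_m,\qquad v_m=E_m^T(T_m+sI)^{-1}E_m,
$$
and let $\Sigma_m$ be the termination that Proposition 1 assigns to $\mu$ itself. The Sherman-Morrison formula gives
$$
\mathcal F_m^\Sigma-\mathcal F_m=\frac{u_m^2}{1/\Sigma-v_m}. \tag{20}
$$

Rakhmanov's theorem [14] states that, for a measure on $[0,d]$ with almost everywhere positive density, the diagonal and off-diagonal Lanczos coefficients satisfy $\alpha_j\to d/2$ and $\beta_j\to d/4$. Hence both the reversed matrix $T_m$, padded with zeros, and the tail of the Jacobi matrix converge strongly to the constant Jacobi matrix. The corner resolvent entry of that matrix is $4z/d$. Therefore
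$$
v_m\to\frac{4z}d,\qquad\Sigma_m\to\frac d4\,z\qquad(s\notin[-d,0]). \tag{21}
$$

*Part 1.* Cramer's rule gives $|u_m/u_{m-1}|=\beta_mv_m\to z$. With (20) and (21), this proves the root asymptotics. Next, $R_m\ge v_m(s')$ for every $s'>0$, and $z(s')\to1$ as $s'\to0$. Thus
$$
\liminf_m y_m(0)\ge\liminf_m\tfrac d4R_m\ge1. \tag{22}
$$
So $y_m(s)-z$ is eventually bounded away from zero, uniformly in the parameters. By (20), the left side of (7) equals $1-(1/z-z)/(y_m-z)+o(1)$, as claimed.

*Part 2.* Suppose that (7) tends to zero at $s_1$ and $s_2$ along a subsequence. Then $y_m(s_i)\to1/z(s_i)$ for $i=1,2$. As a function of $\sqrt s$, $y_m$ is affine. The function $1/z=(\sqrt s+\sqrt{s+d})^2/d$ is strictly convex in $\sqrt s$ and equals $1$ at the origin. Its secant through two positive points therefore has intercept below $1$. This contradicts (22).

*Part 3.* Shrink $J$ so that its closure lies in $(0,d)$, and let $\pi_j$ be the orthonormal polynomials of $\mu$. By Korous's theorem [15, Theorem 7.1.3], $|\pi_j|$ is bounded by a constant times the sum of the moduli of the orthonormal Jacobi polynomials of degrees $j$ and $j-1$. Hence the $\pi_j$ are uniformly bounded on $J$.

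The $(m,m)$ entry of the inverse in (4) is $N_m^\Sigma=(1/v_m-\Sigma)^{-1}$. For $\Sigma=\Sigma_m$, it is the Stieltjes transform of $\pi_{m-1}^2\rho\,dx$.

For the damper, $-N_m^\Sigma$ maps the upper half-plane to itself, and its measure has density $\pi_{m-1}^2\widehat\rho_m$ on $(0,d)$. To see this, let $Z$ be the inverse in (4) at $s=-x+\mathrm i0$. It exists because $\Im\Sigma\ne0$ forces the last entry of a null vector, and hence all its entries, to vanish. The resolvent identity gives $\Im Z_{jj}=|Z_{jm}|^2\,\Im\Sigma$, and the three-term recurrence gives $Z_{mm}=\pi_{m-1}(x)Z_{1m}$.

Suppose now that $\int_J|\rho-\widehat\rho_m|\,dx\to0$ along a subsequence. By (22), we can pass to a further subsequence on which $1/y_m\to\omega$ in the upper half-plane. Here either $\omega=0$, or $\omega=1/(a'+b'\sqrt s)$ with $a'\ge1$ and $b'\ge0$. By (21), the two functions $N_m^\Sigma$ converge to
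$$
\frac{4/d}{1/z-z}\qquad\text{and}\qquad\frac{4/d}{1/z-\omega}.
$$
Pointwise convergence of Nevanlinna functions implies vague convergence of their measures. Since $\pi_{m-1}^2(\rho-\widehat\rho_m)\to0$ in $L^1(J)$, the two limit densities agree inside $J$.

At $s=-x+\mathrm i0$ we have $1/z=e^{\mathrm i\theta}$ with $0<\theta<\pi$. Thus, on an interval,
$$
\Im\frac1{e^{\mathrm i\theta}-\omega}=-\frac1{2\sin\theta}.
$$
Since $\Im\omega\le0$, both sides are real analytic on $(0,\pi)$, so the identity holds throughout. As $\theta\to\pi$, the right side is unbounded. The left side stays bounded because $\Re\omega\ge0$. This is a contradiction. $\square$

**Remark 1.** The square-root terminator is $\Sigma=\frac d4z$. For the constant density $\rho=1/d$ one has $\alpha_j=d/2$ and $\beta_{j+1}^2=(d/4)^2\,4j^2/(4j^2-1)$. For $s>0$, monotonicity of the continued fraction in the $\beta_j$ gives
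$$
\Sigma_m\ge\frac d4\,z\cdot\frac{4m^2}{4m^2-1}.
$$
By (20), the error of this terminator is at least $1/(4m^2)$ times the Gauß error. With an interior window and $L=\infty$, Propositions 2 and 3 show that the corresponding ratio for (9) decays exponentially.

## Appendix B. Construction of the window polynomial

*Proof of Lemma 2.* Put $k+1=\lfloor m/(11\lambda)\rfloor$, so that $k+1\ge m/(22\lambda)$. Let
$$
\Phi_k(\theta)=\sum_{|j|\le k}\Big(1-\frac{|j|}{k+1}\Big)e^{\mathrm ij\theta}
$$
be the Fejér kernel, for which $0\le\Phi_k\le k+1$.

We use the Selberg-Vaaler majorant [16]. For a closed arc $\Gamma$ with endpoints $\theta_1,\theta_2$, there is a real trigonometric polynomial $S_\Gamma$ of degree at most $k$ such that
$$
0\le S_\Gamma-\mathbf 1_\Gamma\le\frac{\Phi_k(\theta-\theta_1)+\Phi_k(\theta-\theta_2)}{k+1}.
$$
Add these polynomials over the at most two arcs complementary to $J$, and take the even part. The result $S$ satisfies $0\le S\le5$, and $S\ge1$ off $J$. Let $\psi$ be the real polynomial of degree at most $k$ with $\Re\psi=S$ on the circle, and put $D_0=e^{-\lambda\psi}$. Then $e^{-5\lambda}\le|D_0|\le1$ in the closed disk, and $|D_0|\le e^{-\lambda}$ on the part of the circle outside $J$.

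With $y=ze^{-\mathrm i\theta_1}$, the Poisson integral of $\Phi_k(\cdot-\theta_1)$ at $z$ is
$$
-1+\frac2{k+1}\,\Re\sum_{j=0}^k\frac{1-y^{j+1}}{1-y}\le\frac4{|1-y|}.
$$
There are at most four endpoints, so
$$
\Re\psi(z(s))\le1-h(s)+\frac{16}{(k+1)g(s)}\le1-h(s)+\frac{352\lambda}{m\,g(s)}. \tag{23}
$$

It remains to replace $D_0$ by a polynomial. Szegő's inequality for the conjugate derivative [17, Chapter X] states that the Fourier multiplier $|j|$ has norm at most $k$ on trigonometric polynomials of degree at most $k$, in the maximum norm. Summing the exponential series and applying it to $S-5/2$ gives
$$
\big|\Re\psi(e^{t+\mathrm i\theta})-\tfrac52\big|\le\tfrac52e^{kt}\qquad(t\ge0).
$$
Hence $|D_0|\le e^{5\lambda}$ on the circle of radius $R=e^{1/(k+1)}$.

Write $D_0=\sum_ja_jz^j$ and, following Babenko [18], set
$$
D(z)=\sum_{j<m}\big(1-R^{-2(m-j)}\big)a_jz^j .
$$
For $|z|=1$, comparing Fourier series shows that $D_0(z)-D(z)$ equals $(z/R)^m$ times the Poisson integral of $e^{-\mathrm im\theta}D_0(Re^{\mathrm i\theta})$ at $z/R$. By the maximum principle,
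$$
|D_0-D|\le e^{5\lambda}R^{-m}\le e^{-6\lambda}\le e^{-1}|D_0|
$$
throughout the closed disk. Together with (23), this proves all three estimates. $\square$

## Appendix C. Spectral densities of the lattice operators

*Proof of Lemma 3.* We use the standard threshold expansion of the lattice Green's function. Let $\Lambda$ be the negative Laplacian on $\mathbb Z^k$, $k=2,3$. An entry of $(\Lambda+s)^{-1}$ has the form
$$
(2\pi)^{-k}\int_{[-\pi,\pi]^k}\frac{e^{\mathrm ij\cdot t}\,dt}{s+\sum_l4\sin^2(t_l/2)} .
$$
Substitute $y_l=2\sin(t_l/2)$. The region $|y|\ge1$ contributes a function holomorphic in $|s|<1$. On $|y|<1$, the new numerator, including the Jacobian, extends holomorphically to the polydisk $|y_l|<2$, and its spherical mean is even in the radius. This region therefore contributes
$$
\int_0^1\frac{x^{k/2-1}\,\Psi(x)}{x+s}\,dx,
$$
with $\Psi$ holomorphic in $|x|<4$.

Replacing $\Psi(x)$ by $\Psi(-s)$ changes this integral by a function holomorphic in $|s|<1$. Moreover,
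$$
\int_0^1\frac{dx}{x+s}=\log(1+s)-\log s,\qquad\int_0^1\frac{\sqrt x\,dx}{x+s}=2-\pi\sqrt s+2\sqrt s\arctan\sqrt s .
$$
Each entry thus equals $f_1+f_2\log s$ for $k=2$, and $f_1+f_2\sqrt s$ for $k=3$, with $f_1,f_2$ holomorphic in $|s|<1$.

On the Yee grid, $\mathcal L+\operatorname{div}^T\operatorname{div}=\Lambda$ componentwise and $\mathcal L\operatorname{div}^T=0$. Hence
$$
(\mathcal L+s)^{-1}=\big(I+s^{-1}\operatorname{div}^T\operatorname{div}\big)(\Lambda+s)^{-1},
$$
and its entries are meromorphic in $\sqrt s$ near $0$.

Restrict $(\mathcal L+s)^{-1}$ to a finite set containing the supports of $B$ and $\sigma-1$, and call the resulting matrix $\mathcal G(s)$. The resolvent identity gives
$$
\mathcal F(s)=B^T\sigma^{1/2}\big(I+s\,\mathcal G(s)(\sigma-I)\big)^{-1}\mathcal G(s)\,\sigma^{1/2}B. \tag{24}
$$
The bracket is invertible for $s>0$, because its product with the restriction of $(\mathcal L+s\sigma)^{-1}$ is the positive definite matrix $\mathcal G(s)$.

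In two dimensions, (24) continues meromorphically from the upper half-plane across $(-1,0)$. Its poles there determine the exceptional set.

In three dimensions, (24) is meromorphic in $\sqrt s$ near $0$. It is also bounded as $s\downarrow0$. In the scalar case this follows from $(\Lambda+s\sigma)^{-1}\le(\Lambda+s\min\sigma)^{-1}$. In the Maxwell case,
$$
\mathcal F(s)=Y^T\operatorname{curl}\,(\operatorname{curl}^T\operatorname{curl}+s\sigma)^{-1}\operatorname{curl}^TY\le Y^TY .
$$
So $\mathcal F$ is holomorphic in $\sqrt s$ near $0$, and hence in $z$ near $1$.

Finally, (3) shows that $\sqrt{s(s+d)}\,\mathcal F(s)$ is the Herglotz transform of $\mu$ in the variable $z$. On any arc across which this transform continues holomorphically, $\mu=w\mu_0$, where $w$ is its real part. This $w$ is analytic in $\theta$. $\square$
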